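# SHARP CONVERGENCE RATES OF A CONJUGATE GRADIENT METHOD FOR NONLINEAR HERMITIAN EIGENPROBLEMS WITH VARIATIONAL CHARACTERIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szyld and Xue gave a global convergence theorem, without a rate, for a scaling-invariant Fletcher–Reeves method that minimizes the Rayleigh functional of a nonlinear Hermitian eigenproblem $T(\lambda)v=0$. We determine the worst-case convergence exponent of this method. Let $T$ be continuously differentiable, with a nondegenerate Rayleigh functional. For every Wolfe line search that maintains descent, the eigenvalue approximations converge to some eigenvalue with error $\mathcal O(1/k)$, and the residual and the angle to the eigenspace are $\mathcal O(k^{-1/2})$. For strong Wolfe line searches with $0<c_1<c_2<\frac12$, the worst-case exponent of the eigenvalue error is exactly $\max\{1,(1-c_2)^2/(4c_2)\}$. If $T'$ is Hölder continuous, the normalized iterates converge to a single eigenvector, and exact line search over positive steps converges linearly from every initial vector. No restarts are used.

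**AMS subject classifications.** 65F15, 65H17, 65K05, 15A18.

## 1. Introduction.

Many nonlinear Hermitian eigenproblems $T(\lambda)v=0$ from vibration analysis, acoustics and delay equations obey a min-max principle [11, 12]. Their lowest eigenvalue is the minimum of a Rayleigh functional $\rho$, so it can be sought by conjugate gradient (CG) methods.

Extending work of Yang [13] on linear pencils, Szyld and Xue [11] proposed a Fletcher–Reeves method built on the scaled gradient $\|x\|\nabla\rho(x)$. Their main result [11, Theorem 3.6] assumes a Lipschitz condition on this gradient and a strong Wolfe line search with $c_2<\frac12$. It states that $\rho(x_k)$ tends to an eigenvalue and that $x_k$ approaches the eigenspace.

The proof follows the scheme of Al-Baali [1]. Made quantitative, it bounds the number of steps needed to reach a scaled gradient of size $\varepsilon$ only by $\exp(\mathcal O(\varepsilon^{-2}))$. Moreover, its last paragraph deduces convergence of the vectors from convergence of the values, and this inference is not valid at an interior eigenvalue. For $T(\mu)=\mu I-\operatorname{diag}(-1,0,1)$, the vector $(1,0,1)^T$ has $\rho=0$ but is orthogonal to $\operatorname{null}T(0)$.

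The general theory of the Fletcher–Reeves method gives $\liminf\|\nabla f(x_k)\|=0$ under various line searches [1, 4, 5], also on manifolds [9]; see [7] for a recent account that includes the weak Wolfe conditions. Powell [8] observed that the method can take long sequences of very short steps. Das Gupta, Freund, Sun and Taylor [6] obtained nonasymptotic bounds for strongly convex functions and exact line search. Linear rates are known for locally optimal eigensolvers, including those for matrix polynomials [3, 10]. Those solvers do at least as well as steepest descent in each step, which the Fletcher–Reeves method need not do. We know of no earlier global rate for the method of [11].

In this paper we prove the following under Assumption 2.1, which is implied by the hypotheses of [11] and contains no Lipschitz condition.

- For weak Wolfe steps along descent directions, with any $c_2<1$, the stopping test is met within $\mathcal O(\varepsilon^{-2})$ steps (Theorem 3.2). The eigenvalue error is $\mathcal O(1/k)$ and the angle to the eigenspace is $\mathcal O(k^{-1/2})$, even at an interior or multiple eigenvalue. If $T'$ is Hölder continuous, the normalized iterates converge (Theorem 3.5).
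- For strong Wolfe steps with $0<c_2<\frac12$, the eigenvalue error is also $\mathcal O(k^{-\nu})$ for every $\nu<(1-c_2)^2/(4c_2)$ (Theorem 4.3). For exact line search over positive steps and Hölder continuous $T'$, it decreases linearly (Theorem 4.4).
- For all $0<c_1<c_2<\frac12$, the exponent $\max\{1,(1-c_2)^2/(4c_2)\}$ cannot be raised, even for linear pencils of order three (Theorem 4.5).

The key observation is that the component of the rescaled search direction along the current iterate is increasing, and grows at least linearly in $k$. This rests on the orthogonality $x\perp\nabla\rho(x)$. Arora, Li and Lyu [2] used the same orthogonality, through the growth of $\|x_k\|$, to analyze gradient descent on scale-invariant functions.

Section 2 describes the problem and the method. Section 3 treats global convergence, Section 4 determines the exponent, and Section 5 concludes. Three longer proofs are in the Appendix.

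## 2. Problem description and the CG method.

Let $x_0\ne0$ be the initial vector. We assume the following throughout.

**Assumption 2.1.** *The function $T:J\to\mathbb R^{n\times n}$ is symmetric and continuously differentiable on an open interval $J$. For each $x\neq0$, the equation $x^TT(\mu)x=0$ has exactly one root $\rho(x)\in J$, and $\rho$ is continuous. Finally, $u^TT'(\rho(u))u>0$ on the compact set $S=\{u:\|u\|=1,\ \rho(u)\le\rho(x_0)\}$.*

The hypotheses of [11, Theorem 3.6] imply this, after replacing $T$ by $-T$ if necessary. Complex Hermitian problems are included by identifying $\mathbb C^n$ with $\mathbb R^{2n}$. By the implicit function theorem, $\rho$ is $C^1$ near $S$, and

$$\nabla\rho(u)=-\omega(u)T(\rho(u))u,\qquad \omega(u)=\frac{2}{u^TT'(\rho(u))u},\qquad u^T\nabla\rho(u)=0. \tag{2.1}$$

Write $u_k=x_k/\|x_k\|$, $\rho_k=\rho(u_k)$, $\omega_k=\omega(u_k)$, $g_k=\nabla\rho(u_k)=\|x_k\|\nabla\rho(x_k)$ and $\gamma_k=\|g_k\|$.

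> **Algorithm 1** (Szyld and Xue [11]). For $k=0,1,\ldots$, until $\gamma_k\le\varepsilon$:
> 1. Set $p_k=-g_k+(\gamma_k^2/\gamma_{k-1}^2)p_{k-1}$, with $p_0=-g_0$.
> 2. Choose $\alpha_k>0$ and set $x_{k+1}=x_k+\alpha_kp_k$.

The iterates may be rescaled by positive factors. The line search of [11] requires

$$\rho_{k+1}\le\rho_k+c_1\alpha_k\nabla\rho(x_k)^Tp_k,\qquad |g_{k+1}^Tp_k|\le-c_2\,g_k^Tp_k. \tag{2.2}$$

As is customary for the Fletcher–Reeves method (see, e.g., [4, 5]), we rescale the directions. Put

$$d_k=p_k/\gamma_k^2,\qquad D_k=\|d_k\|,\qquad \tau_k=-g_k^Td_k,\qquad \Delta_k=\rho_k-\rho_{k+1}.$$

With $d_{-1}=0$, the iteration becomes

$$d_k=d_{k-1}-g_k/\gamma_k^2,\qquad u_{k+1}=\sigma_ku_k+t_kd_k, \tag{2.3}$$

where $\sigma_k=\|x_k\|/\|x_k+\alpha_kp_k\|$ and $t_k=\alpha_k\gamma_k^2/\|x_k+\alpha_kp_k\|$. Note that $\tau_0=1$ and $g_{k+1}^Td_k=1-\tau_{k+1}$. Thus (2.2) reads

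$$\Delta_k\ge c_1t_k\tau_k/\sigma_k,\qquad |\tau_{k+1}-1|\le c_2\tau_k. \tag{2.4}$$

Our upper bounds need less than this. We disregard sequences that reach an eigenvector in finitely many steps.

**Definition 2.2.** *A* run *is an infinite sequence $u_k\in S$ satisfying (2.3) with $\gamma_k,\tau_k,t_k>0$ and $\sigma_k\ge0$. It is a* Wolfe run, *with parameters $c_1>0$ and $0\le c_2<1$, if*

$$\Delta_k\ge c_1t_k\tau_k,\qquad \tau_{k+1}-1\le c_2\tau_k\qquad\text{for all }k. \tag{2.5}$$

*It is a* strong Wolfe run *if also $|\tau_{k+1}-1|\le c_2\tau_k$.*

Let $q=(1+c_2)/(1-c_2)$. Induction in (2.5), and squaring $d_{k-1}=d_k+g_k/\gamma_k^2$, give the classical relations

$$\tau_k\le\sum_{j=0}^kc_2^j\le\min\Big\{1+c_2k,\frac1{1-c_2}\Big\},\qquad D_k^2=\sum_{j\le k}\frac{2\tau_j-1}{\gamma_j^2}\le q\sum_{j\le k}\gamma_j^{-2}. \tag{2.6}$$

Under the strong condition with $c_2<\frac12$, it follows that $\tau_k\ge(1-2c_2)/(1-c_2)>0$, so descent is automatic [1]. Lemma 3.1 below shows that $\sigma_k\le1$. Hence every infinite sequence covered by [11, Theorem 3.6] is a strong Wolfe run.

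We also record a consequence of (2.1), (2.3) and the symmetry of $T$:

$$u_{k+1}^T\big(T(\rho_k)-T(\rho_{k+1})\big)u_k=\frac{t_k\tau_k}{\omega_k}+\frac{u_k^Tg_{k+1}}{\omega_{k+1}}. \tag{2.7}$$

By *exact line search* we mean that $u_{k+1}$ minimizes $\rho$ on the closed arc from $u_k$ to $d_k/D_k$, that is, over $\alpha_k\in(0,\infty]$. This agrees with the Rayleigh–Ritz step of [11, Algorithm 2] whenever that step is positive. Negative Ritz steps are not considered here.

**Proposition 2.3.** *Unless it terminates, exact line search produces a strong Wolfe run with $c_2=0$ and some $c_1>0$ depending only on $T$ and $S$.*

*Proof.* Suppose $\tau_k=1$. Then the minimizer is not $u_k$. At an interior minimizer, $g_{k+1}$ is orthogonal to both $u_k$ and $d_k$. At the endpoint $d_k/D_k$, we have $g_{k+1}^Td_k=0$ by (2.1), and $u_k^Tg_{k+1}\ge0$ by minimality. In both cases $\tau_{k+1}=1$, and (2.7) gives $t_k\tau_k\le\Delta_k\max_S\omega\cdot\max\|T'\|$, the last maximum being over $[\min_S\rho,\rho_0]$. □

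## 3. Global convergence of CG.

### 3.1. The radial component of the search direction.

Define $r_k=u_k^Td_k$. Since $u_k\perp g_k$, we have $r_0=0$ and $r_{k+1}=u_{k+1}^Td_k$.

**Lemma 3.1.** *For any run, let $w_k=d_k-r_{k+1}u_{k+1}$. Then $u_k^Tu_{k+1}\ge0$, and*

$$r_{k+1}-r_k\ge\|u_{k+1}-u_k\|\,\|w_k\|,\qquad 0\le t_kr_k\le1-\sigma_k\le t_kr_{k+1}. \tag{3.1}$$

*Moreover, for any vector $v$ and any $\epsilon>0$,*

$$v^Tu_k<\epsilon\le v^Tu_{k+1}\quad\Longrightarrow\quad v^Td_k\ge\epsilon r_k. \tag{3.2}$$

*Proof.* Assume inductively that $r_k\ge0$. As $\tau_k>0$, the angle $\psi$ between $u_k$ and $d_k$ lies in $(0,\pi/2]$. The vector $u_{k+1}$ lies between them, at an angle $\theta\le\psi$ from $u_k$. Therefore

$$r_{k+1}-r_k=D_k\big(\cos(\psi-\theta)-\cos\psi\big)=2\sin\tfrac\theta2\cdot D_k\sin(\psi-\tfrac\theta2).$$

This gives the first inequality and continues the induction, because $\|u_{k+1}-u_k\|=2\sin\frac\theta2$ and $\|w_k\|=D_k\sin(\psi-\theta)$.

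Multiplying the second equation of (2.3) by $u_k^T$ and by $u_{k+1}^T$ gives $\cos\theta=\sigma_k+t_kr_k$ and $1=\sigma_k\cos\theta+t_kr_{k+1}$. This completes (3.1). Under the hypothesis of (3.2),

$$t_kv^Td_k=v^Tu_{k+1}-\sigma_kv^Tu_k\ge(1-\sigma_k)\epsilon\ge t_kr_k\epsilon.\qquad\square$$

**Theorem 3.2.** *There is a constant $c>0$, depending only on $T$, $S$, $c_1$ and $c_2$, such that every Wolfe run satisfies*

$$r_k\ge ck,\qquad \sum_{j<k}\gamma_j^{-2}\ge\frac{c^2k^2}{q},\qquad \min_{j<k}\gamma_j^2\le\frac{q}{c^2k}\qquad(k\ge1). \tag{3.3}$$

*If $\nabla\rho$ has Lipschitz constant $L$ on $S$, one can take $c=(1-c_2)/\Lambda$, where $\Lambda=L+(\rho_0-\min_S\rho)/c_1$.*

*Proof.* We first show that for each $\epsilon>0$ there is an $L$ such that

$$\big|(\nabla\rho(u')-\nabla\rho(u))^Tw\big|\le L\|u'-u\|\|w\|+\epsilon|\nabla\rho(u')^Tw| \tag{3.4}$$

for all $u,u'\in S$ and all $w$. The map $R(u)=T(\rho(u))u$ is $C^1$ near $S$, hence Lipschitz on $S$. Uniform continuity gives $|1-\omega(u)/\omega(u')|\le\epsilon+C_\epsilon\|u'-u\|$. Now (3.4) follows from

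$$\nabla\rho(u')-\nabla\rho(u)=-\omega(u)\big(R(u')-R(u)\big)+\Big(1-\frac{\omega(u)}{\omega(u')}\Big)\nabla\rho(u').$$

In the Lipschitz case, (3.4) holds with $\epsilon=0$.

Next, $g_j^Tu_{j+1}=-t_j\tau_j$ and $|g_{j+1}^Tw_j|=|1-\tau_{j+1}|\le1/(1-c_2)$. By (3.4), (3.1) and (2.5),

$$\begin{aligned}1+\tau_j-\tau_{j+1}&=(g_{j+1}-g_j)^Td_j=(g_{j+1}-g_j)^Tw_j+r_{j+1}t_j\tau_j\\&\le L(r_{j+1}-r_j)+\frac{\epsilon}{1-c_2}+\frac{r_{j+1}\Delta_j}{c_1}.\end{aligned}$$

Sum over $j<k$. Since $r_j$ is nondecreasing, (2.6) gives

$$(1-c_2)k\le k+1-\tau_k\le\Lambda r_k+\frac{\epsilon k}{1-c_2}.$$

Taking $\epsilon=(1-c_2)^2/2$, or $\epsilon=0$ in the Lipschitz case, proves $r_k\ge ck$. The other bounds follow from $r_k\le D_{k-1}$ and (2.6). □

The proof uses only the iterates up to index $k$. Hence Algorithm 1 meets its stopping test within $\lceil q/(c\varepsilon)^2\rceil$ steps.

### 3.2. Convergence of the eigenpair approximations.

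Fix a Wolfe run. We write $a\lesssim b$ if $a\le Cb$, where $C$ may depend on the run but not on the iteration indices, and $a\asymp b$ if also $b\lesssim a$. Bounds involving powers of $k$ are meant for $k\ge1$.

The values $\rho_k$ decrease strictly to some $\lambda\in J$. Since $\liminf\gamma_k=0$, compactness and (2.1) show that $\lambda$ is an eigenvalue. Put $A=-T(\lambda)$. Let $P$ be the orthogonal projector onto $\operatorname{null}A$, let $Q=I-P$, and let $Q_-$ be the spectral projector for the negative eigenvalues of $A$. The errors to be estimated are

$$e_k=\rho_k-\lambda>0,\qquad \delta_k=\|Qu_k\|=\sin\angle(x_k,\operatorname{null}T(\lambda))>0.$$

With $B_k=(T(\rho_k)-T(\lambda))/e_k\to T'(\lambda)$ and $\zeta_k=e_k/\gamma_k^2$, we have

$$g_k=\omega_k(A-e_kB_k)u_k,\qquad Pd_k=Pd_{k-1}+\omega_k\zeta_kPB_ku_k. \tag{3.5}$$

**Lemma 3.3.** *Every Wolfe run satisfies*

$$e_k\lesssim\delta_k^2\lesssim e_k+\|Q_-u_k\|^2,\qquad \gamma_k\asymp\delta_k,\qquad \zeta_k\lesssim1,\qquad\|Pd_k\|\lesssim k. \tag{3.6}$$

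*In particular, there is a $K\ge1$ with $\|Pd_k\|\le Kr_k$ for all $k\ge1$.*

*Proof.* We have $u_k^TAu_k=e_ku_k^TB_ku_k$ and $\omega_ku_k^TB_ku_k\to2$. So $u_k^TAu_k\asymp e_k$ for large $k$, and the spectral decomposition of $A$ gives the first two inequalities. Thus $e_k=o(\delta_k)$, and (3.5) yields $\gamma_k\asymp\|Au_k\|\asymp\delta_k$. Finitely many initial indices affect only the constants. The rest follows from (3.5) and (3.3). □

At an interior eigenvalue, $\delta_k$ is not controlled by $e_k$. The next lemma, proved with invariant cones in the spirit of Sturm comparison, shows that the iterates cannot approach the eigenspace and then move much farther away.

**Lemma 3.4.** *Every Wolfe run satisfies $\delta_k\lesssim\delta_j$ for all $k\ge j$.*

*Proof.* If $Q_-=0$, this follows from (3.6). Otherwise, let $\mathcal N$ consist of an orthonormal basis of $\operatorname{range}Q_-$ made of eigenvectors of $A$, together with their negatives. Put $\xi_k=\max_{v\in\mathcal N}v^Tu_k\asymp\|Q_-u_k\|$. By (3.6), there are $\epsilon_0\in(0,1]$ and $j_0\ge1$ such that, for $k\ge j_0$, $\|Pu_k\|<\frac12$ implies $\xi_k\ge\epsilon_0$.

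Let $M=\sup\|B_k\|$, let $a$ be the least modulus of a negative eigenvalue of $A$, and put $C_0=4KM/a$. Fix $j\ge j_0$ and set

$$\epsilon=2\max\{\xi_j,C_0e_j\}\lesssim\delta_j.$$

We claim that if $\epsilon\le\epsilon_0$, then $\xi_k<\epsilon$ for all $k\ge j$.

For $v\in\mathcal N$, consider the convex cone $\mathcal C_v=\{x:Kv^Tx\ge\epsilon\|Px\|\}$. For $k\ge j$,

$$v^Tu_k\ge\epsilon/(2K)\quad\Longrightarrow\quad-g_k\in\mathcal C_v. \tag{3.7}$$

Indeed, (3.5) then gives $-v^Tg_k\ge\omega_k(a\epsilon/(2K)-Me_j)\ge\omega_kMe_j\ge\|Pg_k\|$. Call $v$ *active at $k$* if $u_k,d_k\in\mathcal C_v$. We make two observations for $k>j$.

(i) If $v^Tu_k\ge\epsilon$, then $v$ is active at $k$. Clearly $u_k\in\mathcal C_v$. Let $i\in[j,k)$ be the last index with $v^Tu_i<\epsilon$. By (3.2) and Lemma 3.3, $d_i\in\mathcal C_v$. By (3.7), $d_k=d_i-\sum_{l=i+1}^kg_l/\gamma_l^2$ also lies in $\mathcal C_v$.

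(ii) If $v$ is active at $k$, then some element of $\mathcal N$ is active at $k+1$. By (2.3), $u_{k+1}\in\mathcal C_v$. If $\|Pu_{k+1}\|\ge\frac12$, then (3.7) applies at $k+1$ and $v$ remains active. Otherwise $\xi_{k+1}\ge\epsilon_0\ge\epsilon$, and (i) applies.

If the claim failed, some vector would therefore be active at every large $k$. This would give $K\delta_k\ge\epsilon(1-\delta_k^2)^{1/2}$ for all large $k$, whereas $\liminf\delta_k=0$ by (3.3) and (3.6). The claim is proved.

If instead $\epsilon>\epsilon_0$, then $\xi_k\le1<\epsilon/\epsilon_0$. In either case $\xi_k\lesssim\delta_j$, and (3.6) gives $\delta_k^2\lesssim e_j+\delta_j^2\lesssim\delta_j^2$. The indices $j<j_0$ affect only the constant. □

We can now state the global convergence theorem.

**Theorem 3.5.** *Under Assumption 2.1, for every Wolfe run with $c_1>0$ and $0\le c_2<1$ there is an eigenvalue $\lambda$ such that*

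$$0<\rho_k-\lambda\lesssim k^{-1},\qquad \sin\angle(x_k,\operatorname{null}T(\lambda))\asymp\|T(\rho_k)u_k\|\lesssim k^{-1/2}. \tag{3.8}$$

*If, in addition, $\operatorname{null}T(\lambda)$ has real dimension one or $T'$ is Hölder continuous near $\lambda$, then $u_k$ converges to an eigenvector.*

*Proof.* By Theorem 3.2 and Lemmas 3.3 and 3.4,

$$k^2\lesssim\sum_{j<k}\gamma_j^{-2}\lesssim k\,\delta_k^{-2}.$$

Thus $\delta_k^2\lesssim1/k$, and (3.6) gives (3.8). If the eigenspace is one-dimensional, convergence of $u_k$ follows from $u_k^Tu_{k+1}\ge0$. For the Hölder case, see the Appendix. □

*Remark.* As in [11], $\lambda$ need not be the lowest eigenvalue. It is the lowest one whenever $\rho_0$ lies below the next distinct eigenvalue.

## 4. Asymptotic convergence of CG.

We now study how the rate depends on the accuracy of the line search. Put

$$\nu_*=\frac1{q^2-1}=\frac{(1-c_2)^2}{4c_2},$$

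with $\nu_*=\infty$ if $c_2=0$. Then $\nu_*>1$ exactly when $c_2<3-2\sqrt2\approx0.172$.

### 4.1. Strong Wolfe line search.

Fix a strong Wolfe run with $c_2<\frac12$. Then $\tau_k\asymp1$, $t_k\lesssim\Delta_k$, and $a_k:=1+\tau_k-\tau_{k+1}\asymp1$. By (2.6) and Lemmas 3.3 and 3.4,

$$e_kD_k^2\lesssim\delta_k^2D_k^2\lesssim k,\qquad r_k\le\|Pd_k\|+\delta_kD_k\lesssim k. \tag{4.1}$$

The proof compares the quantities

$$h_k=t_k\|Qd_k\|^2,\qquad h_k^-=t_k\|Q_-d_k\|^2,\qquad W_k=\sum_{j<k}\Delta_jD_j^2.$$

Errors are measured by

$$\eta_k=\delta_k+\sqrt{k\Delta_k}+\max_{\lambda\le\mu\le\rho_k}\|T'(\mu)-T'(\lambda)\|,\qquad \mathcal E_k=1+\sum_{j\le k}\big(\eta_j+j^{3/2}\Delta_j\big).$$

Since $e_k\lesssim1/k$, the sequence $\eta_k$ is bounded. Summation by parts gives $\sum_{j\le k}j\Delta_j\lesssim\log(k+1)$ and $\sum_{j\le k}j^{3/2}\Delta_j\lesssim\sqrt k$. By the Cauchy–Schwarz inequality and (4.1),

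$$\delta_kD_k+\mathcal E_k=o(k). \tag{4.2}$$

**Lemma 4.1.** *For a strong Wolfe run with $c_2<\frac12$, there is a constant $C$ such that*

$$2\Delta_kD_k^2\ge(\tau_k+\tau_{k+1}-1-C\eta_k)h_k, \tag{4.3}$$

$$|\omega_kt_kd_k^TAd_k-a_k|\le C\eta_k, \tag{4.4}$$

$$\sum_{j<k}h_j^-+\sum_{j\le k}\frac{\|Q_-u_j\|^2}{\delta_j^2}\le C(\delta_kD_k+\mathcal E_k), \tag{4.5}$$

$$e_kD_k^2+W_k\le\frac q2\sum_{j<k}h_j+C(\delta_kD_k+\mathcal E_k). \tag{4.6}$$

*Moreover, $W_k\lesssim k$, and $\sum_{j<k}h_j\asymp k$ for large $k$.*

*Proof.* By (3.1) and (4.1), $1-\sigma_k\lesssim k\Delta_k\lesssim\eta_k$. Splitting with $P$ and $Q$ gives

$$\|u_{k+1}-u_k\|\le1-\sigma_k+t_k\|Pd_k\|+\delta_k+\delta_{k+1}\lesssim\eta_k.$$

Hence $\omega_k/\omega_{k+1}=1+\mathcal O(\eta_k)$. Multiply (2.7) by $\sigma_k\omega_k$ and use $\sigma_ku_k^Tg_{k+1}=t_k(\tau_{k+1}-1)$. The result is

$$2\Delta_k(1+\mathcal O(\eta_k))=t_k(\tau_k+\tau_{k+1}-1+\mathcal O(\eta_k)).$$

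Thus $2\Delta_k/t_k\ge\tau_k+\tau_{k+1}-1-C\eta_k$, and (4.3) follows from $t_kD_k^2\ge h_k$.

Since $t_kd_k=u_{k+1}-\sigma_ku_k$,

$$-t_kd_k^TT(\rho_k)d_k=\frac{1-\tau_{k+1}}{\omega_{k+1}}+\frac{\sigma_k\tau_k}{\omega_k}+\mathcal O(\Delta_kD_k).$$

Here $\Delta_kD_k\le(\Delta_ke_kD_k^2)^{1/2}\lesssim\eta_k$. Replacing $-T(\rho_k)$ by $A$ costs $\mathcal O(t_ke_kD_k^2)=\mathcal O(k\Delta_k)$. This proves (4.4).

For $\Pi\in\{Q,Q_-\}$, the numbers $m_j=u_j^T\Pi d_j$ satisfy

$$m_{j+1}=\sigma_jm_j+t_j\|\Pi d_j\|^2-u_{j+1}^T\Pi g_{j+1}/\gamma_{j+1}^2.$$

We have $|m_j|\le\delta_jD_j$ and $(1-\sigma_j)|m_j|\lesssim j^{3/2}\Delta_j$. Summation gives

$$\sum_{j<k}t_j\|\Pi d_j\|^2=\sum_{j\le k}\frac{u_j^T\Pi g_j}{\gamma_j^2}+\mathcal O(\delta_kD_k+\mathcal E_k).$$

By (3.5), $u_j^TQ_-g_j\le-c\|Q_-u_j\|^2+Ce_j\delta_j$ for some $c>0$, which yields (4.5). Also $u_j^TQg_j=-u_j^TPg_j=2e_j(1+\mathcal O(\eta_j))$, so

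$$\sum_{j<k}h_j=2\sum_{j\le k}\zeta_j+\mathcal O(\delta_kD_k+\mathcal E_k).$$

Summation by parts in (2.6) gives

$$e_kD_k^2+W_k=\sum_{j\le k}(2\tau_j-1)\zeta_j\le q\sum_{j\le k}\zeta_j.$$

This proves (4.6) and $W_k\lesssim k$. Finally, (3.3), (3.5) and (4.1) give $k\lesssim r_k\lesssim\sum_{j\le k}\zeta_j+\sqrt k$. So $\sum_{j\le k}\zeta_j\asymp k$, and the last assertion follows from (4.2). □

**Lemma 4.2.** *For a strong Wolfe run with $c_2<\frac12$, fix $\nu>0$. As $k\to\infty$ through indices with $e_k\ge k^{-\nu}$,*

$$2qW_k\ge\sum_{j<k}h_j-o(k).$$

*Proof.* See the Appendix. □

**Theorem 4.3.** *Under Assumption 2.1, every strong Wolfe run with $0\le c_2<\frac12$ satisfies $e_k\lesssim k^{-\nu}$ and $\delta_k\asymp\gamma_k\lesssim k^{-\nu/2}$ for each $0<\nu<\nu_*$.*

*Proof.* Call $k$ *slow* if $e_k\ge k^{-\nu}$. For large slow $k$, Lemmas 4.1 and 4.2 give $W_k\asymp k$ and

$$e_kD_k^2\le(q^2-1+o(1))W_k\le W_k/\nu.$$

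Consequently,

$$\log\frac{e_k}{e_{k+1}}\ge\frac{\Delta_k}{e_k}=\frac{W_{k+1}-W_k}{e_kD_k^2}\ge\nu\log\frac{W_{k+1}}{W_k},$$

that is, $e_{k+1}W_{k+1}^\nu\le e_kW_k^\nu$. If $k$ is not slow, then $e_{k+1}W_{k+1}^\nu\lesssim1$ directly. So $e_kW_k^\nu$ is bounded. This proves $e_k\lesssim k^{-\nu}$ at the slow indices, and hence at all indices.

By (4.2) and (4.5), the minimum of $\|Q_-u_j\|/\delta_j$ over $j\in[k/2,k]$ tends to zero. Therefore (3.6) shows that

$$\text{for each large }k\text{ there is a }j\in[k/2,k]\text{ with }\delta_j^2\lesssim e_j. \tag{4.7}$$

Lemma 3.4 now gives $\delta_k^2\lesssim k^{-\nu}$. □

### 4.2. Exact line search.

**Theorem 4.4.** *Let Assumption 2.1 hold, and let $T'$ be locally Hölder continuous. Then exact line search either terminates at an eigenvector, or there is a $\vartheta<1$, depending on the run, such that $e_{k+1}\le\vartheta e_k$ and $\delta_k^2\asymp e_k$ for all $k$.*

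*Proof.* By Proposition 2.3, we have $c_2=0$, $q=1$ and $\tau_k=1$. By Theorem 4.3 and Hölder continuity, $e_k$ and $\eta_k$ decay faster than any power of $k$. Since $h_k\lesssim k$, both $\mathcal E_k$ and $\sum_{j<k}\eta_jh_j$ are bounded. Combining (4.3) and (4.6) gives

$$e_kD_k^2\lesssim1+\delta_kD_k. \tag{4.8}$$

At the indices $j$ of (4.7), this forces $\delta_jD_j\lesssim1$. Applying (4.5) along these indices shows that $\sum_j\|Q_-u_j\|^2/\delta_j^2<\infty$. Hence $\delta_k^2\asymp e_k$ by (3.6), and (4.8) gives $e_kD_k^2\lesssim1$.

Finally, (4.4) implies $t_kD_k^2\gtrsim1$ for large $k$. Thus $\Delta_k\gtrsim t_k\gtrsim D_k^{-2}\gtrsim e_k$. □

### 4.3. Sharpness of the exponent.

The following examples use the original line search conditions of [11] and the prescribed initial direction $p_0=-g_0$.

**Theorem 4.5.** *Let $0<c_1<c_2<\frac12$, and let $\nu\ge1$ satisfy $\nu>\nu_*$. There are a symmetric pencil $T(\mu)=\mu B-A$ of order three, with $B$ positive definite, an initial vector, and step sizes satisfying (2.2), such that Algorithm 1 converges to the lowest eigenvalue, which is simple, and*

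$$\gamma_k^2\asymp e_k\gtrsim k^{-\nu}.$$

*Proof.* See the Appendix. □

For $3-2\sqrt2<c_2<\frac12$ one may take $\nu=1$. In this range, the orders in (3.8) and the bound of $\mathcal O(\varepsilon^{-2})$ steps are attained.

## 5. Conclusion.

Under Assumption 2.1, the CG method of Szyld and Xue has eigenvalue error $\mathcal O(1/k)$ for every Wolfe line search that maintains descent. In the parameter range $0<c_1<c_2<\frac12$ of their theorem, the supremum of the exponents valid for all problems and all permitted steps is $\max\{1,(1-c_2)^2/(4c_2)\}$. When $0<c_2<3-2\sqrt2$, we have not decided whether the upper bound holds at this exponent itself. The constant in the stopping bound is uniform over runs, whereas the constants in the other estimates may depend on the run.

## Appendix

Notation introduced in each of the following proofs is local to that proof.

### 1. Proof of Theorem 3.5 in the Hölder case.

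By Assumption 2.1, the compression of $T'(\lambda)$ to $\operatorname{null}A$ is positive definite. Let $v_1,\ldots,v_m$ be an orthonormal eigenbasis for it, with eigenvalues $b_1\ge\dots\ge b_m>0$. Put $y_k^l=v_l^Tu_k$ and $z_k^l=v_l^Td_k$. By (2.3), (3.5), (3.8) and Hölder continuity, there is a $\beta>0$ such that

$$z_k^l=z_{k-1}^l+\omega_k\zeta_k\big(b_ly_k^l+\mathcal O(k^{-\beta})\big),\qquad y_{k+1}^l=\sigma_ky_k^l+t_kz_k^l. \tag{A.1}$$

Suppose that $u_k$ does not converge, and let $i$ be the least index for which $y_k^i$ does not converge. After changing the sign of $v_i$ if necessary, choose $\epsilon>0$ with $\liminf y_k^i<\epsilon<\limsup y_k^i$. Since $\|Pu_k\|\to1$, the sum $\sum_{l\ge i}(y_k^l)^2$ has a limit $\chi^2>\epsilon^2$.

There are arbitrarily large $j$ with $y_j^i<\epsilon\le y_{j+1}^i$. For such $j$, (3.2) gives $z_j^i\ge\epsilon r_j\gtrsim j$. For $l>i$, put $Y_k^l=y_k^l/y_k^i$ and $Z_k^l=z_k^l/z_k^i$. Then $|Y_{j+1}^l|,|Z_j^l|\le R:=K/\epsilon$. We show by induction that, if $j$ is large enough,

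$$y_k^i>0,\qquad z_{k-1}^i>0,\qquad |Y_k^l|,\ |Z_{k-1}^l|\le R+1\qquad(k>j,\ l>i). \tag{A.2}$$

As long as (A.2) holds, $y_k^i\ge\epsilon/(\sqrt m(R+1))$. For large $j$, (A.1) then gives $z_k^i>z_{k-1}^i$, $y_{k+1}^i>0$, and

$$\begin{aligned}Z_k^l&=(1-\kappa_k)Z_{k-1}^l+\kappa_k(b_l/b_i)Y_k^l+\mathcal O(\kappa_kk^{-\beta}),\\ Y_{k+1}^l&=(1-\kappa_k')Y_k^l+\kappa_k'Z_k^l.\end{aligned} \tag{A.3}$$

Here $\kappa_k=1-z_{k-1}^i/z_k^i$ and $\kappa_k'=t_kz_k^i/y_{k+1}^i$ lie in $[0,1]$, and the implied constant does not depend on $j$. Since $z_k^i\lesssim k$, summation over these indices gives

$$\sum_k\kappa_kk^{-\beta}\lesssim\sum_k\frac{z_k^i-z_{k-1}^i}{(z_k^i)^{1+\beta}}\le\frac{(z_j^i)^{-\beta}}{\beta}\lesssim j^{-\beta}.$$

Without its error term, the linear map $(Y_k^l,Z_{k-1}^l)\mapsto(Y_{k+1}^l,Z_k^l)$ in (A.3) does not increase the maximum norm, because $0<b_l/b_i\le1$. The total error is below one for large $j$, which closes the induction.

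The same linear maps preserve the cone $0\le Z\le Y$, and on it they do not increase $Y$. This cone spans $\mathbb R^2$. Hence the $Y$-component of every solution of the error-free recursion converges, whatever its starting index. The errors are summable, so variation of constants and dominated convergence show that each $Y_k^l$ converges. Then

$$y_k^i\to\chi\Big(1+\sum_{l>i}\big(\lim_kY_k^l\big)^2\Big)^{-1/2},$$

contrary to the choice of $i$. □

### 2. Proof of Lemma 4.2.

By (4.4), $h_j\lesssim1+h_j^-$. By (4.2) and (4.5), $\sum_{j<k}h_j^-=o(k)$. Therefore $\sum_{j<k}\eta_jh_j=o(k)$.

Put $H_j=h_j/a_j$ and $\Phi_j=\tau_j^2-\tau_j$. Direct expansion gives

$$a_j\big(\tau_j+\tau_{j+1}-1-q^{-1}\big)=\Phi_j-\Phi_{j+1}+\frac{2(\tau_{j+1}-1+c_2\tau_j)}{1+c_2}.$$

The last term is nonnegative by the strong Wolfe condition. Thus (4.3) yields

$$2W_k\ge\frac1q\sum_{j<k}h_j+\sum_{j<k}H_j(\Phi_j-\Phi_{j+1})-o(k).$$

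As $\Phi_j$ is bounded, summation by parts reduces the lemma to

$$\sum_{0<j<k}|H_j-H_{j-1}|=o(k). \tag{A.4}$$

Fix a small $\epsilon>0$. Call $j$ *regular* if $\eta_j\le\epsilon$, $h_j^-\le1$ and $\Delta_j\le\epsilon^2e_j$. The first two conditions fail for $o(k)$ indices $j<k$. Each failure of the third reduces $e_j$ by a fixed factor. Since $e_k\ge k^{-\nu}$, this occurs only $\mathcal O_\epsilon(\log k)$ times.

In what follows, the constants do not depend on $\epsilon$. For regular $j$, (4.4) gives $H_j\asymp h_j\asymp1$ and

$$H_j^{-1}=\omega_jf_j^TAf_j+\mathcal O(\epsilon),\qquad f_j=Qd_j/\|Qd_j\|.$$

Also $\gamma_j^2\|Qd_j\|^2\gtrsim e_j/t_j\gtrsim\epsilon^{-2}$, while $\|d_j-d_{j-1}\|=1/\gamma_j$. If $j-1$ and $j$ are both regular, it follows that $\|f_j-f_{j-1}\|\lesssim\epsilon$. Moreover $|\omega_j-\omega_{j-1}|\lesssim\eta_{j-1}\le\epsilon$. Hence $|H_j-H_{j-1}|\lesssim\epsilon$.

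The remaining $o(k)$ indices contribute $o(k)$ to the sum in (A.4), because $H_j\lesssim1+h_j^-$. Letting $\epsilon\to0$ proves (A.4). □

### 3. Proof of Theorem 4.5.

We make the iterates spiral around the eigenvector in the short-step regime observed by Powell [8], vary the line search error periodically, and average over each revolution. For $\kappa>1$ and $\chi>0$, to be chosen below, define

$$A=\operatorname{diag}(0,\kappa^{-1},\kappa),\qquad B=\begin{pmatrix}1&-\chi&0\\-\chi&1+\chi^2&0\\0&0&1\end{pmatrix}.$$

The eigenvalues are $0,\kappa^{-1},\kappa$. Unit eigenvectors are $v_1=(1,0,0)^T$, $v_2=\varsigma(\chi,1,0)^T$ and $v_3=(0,0,1)^T$, where $\varsigma=(1+\chi^2)^{-1/2}$.

Let $H=\operatorname{diag}(\kappa^{-1},\kappa)$. For a unit vector $u$ near $v_1$, let $z$ consist of its last two coordinates and let $\phi$ be the polar angle of $H^{1/2}z$. Put $m(\phi)=\kappa^{-1}\cos^2\phi+\kappa\sin^2\phi$. As $u\to v_1$,

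$$\rho(u)\sim z^THz,\qquad \nabla\rho(u)=(0,2Hz)+o(\|z\|),\qquad\|\nabla\rho(u)\|^2\sim4\rho(u)m(\phi).$$

The Hessian of $\rho$ at $v_1$ is $2A$. We write $e_k=\rho_k$, and we track

$$s_k=\|d_k-r_ku_k\|,\qquad G_k=e_ks_k^2,\qquad U_k=r_ke_k,\qquad V_k=G_k/r_k.$$

*Step 1: the line search rule.* Let $b_-=\max\{1/q,\ c_1/(1-c_1)\}<1$. We shall impose $2\tau_{k+1}-1=b(\phi_k)$ for $k\ge1$. Here $b$ is a continuous $2\pi$-periodic function with values in $(b_-,q)$ and $b(\pi/2)=1$.

Since $(\sqrt m)''+\sqrt m=m^{-3/2}$, the integrals of $m^{1/2}$ and $m^{-3/2}$ over a period have a common value $\ell\ge4\sqrt\kappa$. Define

$$X=\frac1\ell\int_0^{2\pi}b\,m^{-3/2}\,d\phi,\qquad Y=\frac1\ell\int_0^{2\pi}b\,m^{1/2}\,d\phi.$$

The first average gives weight at most $2\pi/\ell$ to $\{m\ge1\}$, and the second gives weight at most $2\pi/\ell$ to $\{m\le1\}$. Take $\kappa$ large. Outside a sufficiently small set, take $b$ near $q$ where $m<1$ and near $b_-$ where $m>1$. This makes $X/Y$ as close to $q/b_-$ as we wish.

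If $c_2\le\frac13$, then $q/b_-=q^2$. If $c_2>\frac13$, then $q/b_->2$. We can therefore fix $\kappa$ and $b$ so that

- (I) $X>2Y$, if $c_2>3-2\sqrt2$;
- (II) $Y<X<2Y$ and $Y/(X-Y)<\nu$, if $c_2\le3-2\sqrt2$.

Consider the vector field

$$F(U,V)=\Big(U\Big(1-\frac Y{2V}\Big),\ \frac{X-Y}2-2U-V\Big).$$

It vanishes at $\Xi_*=((X-2Y)/4,\ Y/2)$ in case (I), and at $\Xi_*=(0,(X-Y)/2)$ in case (II). In both cases its Jacobian there has negative trace and positive determinant. The Lyapunov equation thus provides an inner product norm $|\cdot|$, a small closed ball $\mathcal B$ about $\Xi_*$, and $c>0$ such that

$$|\Xi+hF(\Xi)-\Xi_*|\le(1-ch)|\Xi-\Xi_*| \tag{A.5}$$

for all $\Xi\in\mathcal B$ and all small $h>0$. Shrink $\mathcal B$ so that on it $V>0$, with $U>0$ in case (I) and $Y/(2V)<\nu$ in case (II). Choose an interior point $(\bar U,\bar V)$ with $\bar U>0$, and set $\chi=(\bar V/\bar U)^{1/2}$.

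*Step 2: the first iteration.* Let $y=\varsigma(1,-\chi,0)^T$, and choose $\beta>0$ with $\kappa\varsigma^3\beta^2=\bar U$. The Hessian of $\rho$ at $v_2$ is nonsingular on $v_2^\perp$. For small $\epsilon>0$, the inverse function theorem gives a unit vector $u_0=v_2+\mathcal O(\epsilon)$ such that the projection of $g_0$ onto $v_2^\perp$ is $-\epsilon(y+\beta\sqrt\epsilon\,v_3)$. As $g_0\perp u_0$,

$$\epsilon d_0=y+\beta\sqrt\epsilon\,v_3+\mathcal O(\epsilon).$$

The function $\alpha\mapsto\rho(v_2+\alpha y)$ has a nondegenerate minimum at $\alpha=1/\chi$, where $v_2+\alpha y=v_1/(\varsigma\chi)$. Since $\rho$ is even in the third coordinate, $\rho(u_0+\alpha\epsilon d_0)$ differs from this function by $\mathcal O(\epsilon)$ in $C^2$ near $1/\chi$. It therefore has a critical point $\alpha=1/\chi+\mathcal O(\epsilon)$, which we take as the first step.

Then $\tau_1=1$, $\Delta_0\to\kappa^{-1}$ and $t_0/\sigma_0=\alpha\epsilon\to0$, so (2.4) holds. Furthermore, $u_1=v_1+\varsigma\beta\sqrt\epsilon\,v_3+\mathcal O(\epsilon)$, and

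$$e_1\sim\kappa\varsigma^2\beta^2\epsilon,\qquad r_1\sim\varsigma/\epsilon,\qquad D_1\sim1/\epsilon,\qquad s_1\sim\chi r_1.$$

Thus $r_1\to\infty$, $\phi_1\to\pi/2$ and $(U_1,V_1)\to(\bar U,\bar V)$ as $\epsilon\to0$.

*Step 3: one subsequent iteration.* From now on, $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly in $k$. We omit the index $k$. Suppose that $u$ is near $v_1$, that $r\ge r_1$, that $2\tau-1=b(\phi)+o(1)$, and that $(U,V)$ lies in a fixed compact neighborhood of $\mathcal B$ on which $V>0$. Then, uniformly, $e=\mathcal O(1/r)$, $G\asymp r$ and $r=\mathcal O(s)$.

Let $w=(d-ru)/s$. We have $w\perp u$ and $|g^Tw|/\gamma=\tau/(s\gamma)=o(1)$. So $w=(0,\hat w)+o(1)$, where $\hat w$ is a unit vector orthogonal to $Hz$. Since $\det H=1$, we have $\hat w^TH\hat w=1/m$.

Put $u(\theta)=u\cos\theta+w\sin\theta$ and $f(\theta)=\rho(u(\theta))$. Then $f'(0)=-\tau/s$. For $\theta=\mathcal O(1/s)$ we have $f''(\theta)=2/m+o(1)$, and

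$$\nabla\rho(u(\theta))^Td=f'(\theta)(s\cos\theta-r\sin\theta)=-\tau+2s\theta/m+o(1).$$

By the intermediate value theorem, the rule of Step 1 is met by $u_{k+1}=u(\theta)$ for some $\theta=(m+o(1))/(2s)$. For this step,

$$t=\frac{m+o(1)}{2s^2},\qquad\sigma=1+o(1),\qquad\Delta=\frac{bm+o(1)}{4s^2}.$$

Hence $\Delta\sigma/(t\tau)=b/(b+1)+o(1)$ and $|\tau_{k+1}-1|/\tau=|b-1|/(b+1)+o(1)$. As $b$ ranges over a compact subset of $(b_-,q)$, both conditions (2.4) hold for small $\epsilon$.

Using $r_{k+1}=r\cos\theta+s\sin\theta$, $s^2=D^2-r^2$ and (2.6), we obtain

$$r_{k+1}-r_k=\frac m2+o(1),\qquad\log\frac{e_{k+1}}{e_k}=-\frac{bm+o(1)}{4G},\qquad\log\frac{s_{k+1}^2}{s_k^2}=\frac{b/m-4Um+o(1)}{4G}. \tag{A.6}$$

The vector $H^{1/2}\hat w$ has length $m^{-1/2}$ and is orthogonal to $H^{1/2}z$. Therefore

$$|\phi_{k+1}-\phi_k|=\frac{\sqrt m+o(1)}{2\sqrt G}. \tag{A.7}$$

The direction of rotation is the same in successive steps, because $w_{k+1}-w_k=\mathcal O(1/(s\gamma))=o(1)$. By (A.7), $|2\tau_{k+1}-1-b(\phi_{k+1})|$ is at most the modulus of continuity of $b$ at $\mathcal O(r_1^{-1/2})$. So the hypothesis on $\tau$ is reproduced without accumulation of errors.

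*Step 4: one revolution.* Start with $(U,V)\in\mathcal B$, and iterate until $\phi$ has first advanced by at least $2\pi$. By (A.6) and (A.7), this takes $\mathcal O(\sqrt r)$ steps, during which $r$, $e$ and $s$ change by factors $1+\mathcal O(r^{-1/2})$. The hypotheses of Step 3 thus hold throughout the revolution.

By (A.7), the sums of the increments (A.6) are Riemann sums in $\phi$. The increase in $\log r$ is $h=(1+o(1))\ell\sqrt G/r$. The changes in $\log e$ and $\log s^2$ are, respectively,

$$-h\Big(\frac Y{2V}+o(1)\Big)\qquad\text{and}\qquad h\Big(\frac{X-4U}{2V}+o(1)\Big). \tag{A.8}$$

So $(U,V)$ changes by $h(F(U,V)+o(1))$. By (A.5), it lies in $\mathcal B$ again if $\epsilon$ is small enough. Fix such an $\epsilon$. The construction then continues indefinitely.

By (A.6), $r_k\asymp k$. Since $U_k$ is bounded, $e_k\to0$. In case (I), $U_k\asymp1$, so $e_k\asymp1/k\ge k^{-\nu}$. In case (II), (A.8) shows that $er^\nu$ increases over each revolution, and it changes by a bounded factor within a revolution. Hence $e_k\gtrsim k^{-\nu}$. In both cases $\gamma_k^2\asymp e_k$. □
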